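# Cornered: Which Pixels a Convolutional Network Memorizes from a Single Example

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolutional network (CNN) trained to reproduce a single image may learn the identity function or a constant function. We ask where in the image each outcome occurs. We answer this for infinitely wide, zero-padded ReLU CNNs with biases, at every weight variance below that of Kaiming initialization. At depth $L$ and training time $t$, the network memorizes four corner squares of side $\min\{vL,\frac2\theta\log t\}$, where $v$ and $\theta$ are explicit constants. The squares grow until the network becomes sensitive to its input, and then they stop. Outside them, the converged network copies translates of the training image. On $n\times n$ images the transition is $O(\log n)$ pixels wide, so the constant function takes over at depth $n/(2v)+O(\log n)$. Below that depth, a suitably stopped network computes the constant function in its corners and, on independent random test images, the identity function in its center.

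## 1 Introduction

Memorization and generalization are usually treated as properties of a whole model. Zhang et al. (2020) built a clean test of the two by training a CNN to map one image to itself. Shallow networks approximated the identity function, while deep networks returned the training image for every input. Since filters and biases are shared across locations, a constant output has to be constructed from the zero padding. Their visualizations show this happening, and on enlarged inputs the memorized digit stays attached to the corners.

Must the whole image choose the same function? A pixel can produce its training target by recognizing its position or by reading its input. Information about position fades with distance from the border, and information about the input fades with depth. Different pixels could therefore settle the matter differently. On the other hand, all pixels use the same weights, so a copying rule learned in one place might spread to all the others.

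We show that the two functions coexist, and we locate the interface. After training, the image splits as follows, with outer rows and columns of width $vL$.

| | left | middle | right |
|---|---|---|---|
| **top** | memorizes | copies horizontal shifts | memorizes |
| **middle** | copies vertical shifts | copies shifts in both directions | copies vertical shifts |
| **bottom** | memorizes | copies horizontal shifts | memorizes |

Receptive fields do not predict this picture. The speed $v$ is strictly smaller than the filter radius, so many pixels see a corner and still fail to memorize. The speed is set by a large deviation of the random walk that the filters define.

## 2 Related work

Zhang et al. (2020) prove results for one-layer models and study depth empirically. Radhakrishnan et al. (2018) show that linear convolutional autoencoders with $3\times3$ filters need at least $n-1$ layers to memorize arbitrary images, and give empirical evidence that depth suffices. Nguyen et al. (2019) and Jiang & Pehlevan (2020) analyze the single-example task for fully connected networks through the neural tangent kernel (NTK). Nichani et al. (2020) compute how the kernel of a linear zero-padded CNN changes with depth.

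Our initializations lie in the *ordered phase* of Schoenholz et al. (2017), whose large-depth NTK was studied by Hayou et al. (2019) and Xiao et al. (2020). The closest technical work is Jacot et al. (2019). They bound the rate at which the fully connected ReLU kernel forgets its input, and compute border effects on the diagonal of convolutional kernels. Lemma 1 extends their bound. Locating the interface also requires lower bounds and pixelwise control of the inverse of an exponentially ill-conditioned Gram matrix.

That padding reveals position was shown experimentally by Islam et al. (2020) and Kayhan & van Gemert (2020). Kamb & Ganguli (2025) distinguish corner, edge and interior patches in idealized diffusion models, with a patch size calibrated from experiments. Here a similar partition, together with its size, follows from training. We know of no earlier result that determines the memorized region or a sharp memorization depth in this setting.

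## 3 Results

### 3.1 Wide convolutional networks

An image is a map $x:\Omega\to[-1,1]$ on $\Omega=\{1,\dots,n\}^2$, extended by zero. Filters have offsets $A=\{-r,\dots,r\}^2$ with $r\ge1$. A layer with $m$ zero-padded input channels $y_j$ computes

$$\sqrt{\frac{2\chi}{m|A|}}\sum_{j\le m,\;a\in A}W_{ija}\,y_j(p+a)+\sqrt\beta\,\mathsf b_i ,\qquad p\in\Omega .$$

All parameters start as independent standard Gaussians. We fix $\beta>0$ and $0<\chi<1$. The weight variance of Xavier initialization between layers of equal width corresponds to $\chi=1/2$, and that of Kaiming initialization to $\chi=1$.

The network has $L$ layers separated by ReLUs. All layers are trained by gradient flow on $\frac12\|f(\hat x)-\hat x\|^2$. We study the limit of infinitely many hidden channels (Jacot et al., 2018; Lee et al., 2019; Arora et al., 2019), in which the prediction, averaged over initialization, is

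$$f_t(x)_p=\sum_{q\in\Omega}\Theta\big((x,p),(\hat x,q)\big)\,\alpha_q,\qquad \alpha=\int_0^te^{-t'G}\hat x\,dt'. \tag{1}$$

Here $\Theta$ is the NTK and $G_{pq}=\Theta((\hat x,p),(\hat x,q))$. Appendix A defines $\Theta$ and shows that the converged output has variance only $O(\chi^{L/2})$ around (1).

Define $\theta>0$, the speed $v$ and the side length $\ell$ by

$$\frac{\chi}{2r+1}\sum_{a=-r}^re^{\theta a}=1,\qquad v=\frac{\log(1/\chi)}{\theta},\qquad \ell=\min\Big\{vL,\ \frac2\theta\log t\Big\}.$$

Note that $0<v<r$. Put $d_i(p)=\min(p_i,n+1-p_i)$ and $d=\max(d_1,d_2)$. The set $\{d\le\ell\}$ consists of four corner squares.

Call $\hat x$ *textured* if for all $p\ne q$ in $\Omega$ there is an offset $a$ with $\|a\|_\infty\le\log n$, $q+a\in\Omega$ and $|\hat x_{p+a}-\hat x_{q+a}|\ge n^{-10}$. Random $\pm1$ images are textured with high probability. Any image becomes textured after a perturbation of size $O(n^{-8})$ that separates its pixel values.

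**Standing assumptions.** We take $n$ large, $L\ge2\log n$ and $t\in[1,\infty]$. We assume that $\hat x$ is textured or that $vL\ge n/2+\log n$. The positive constants $c,C,K$ depend only on $r,\chi,\beta$.

### 3.2 Memorization in the corners

Inside the squares, the test image has almost no effect (proof in Appendix B).

**Theorem 1.** *For every image $x$ and every pixel with $d(p)\le\ell$,*

$$|f_t(x)_p-\hat x_p|\le n^Ce^{-c(\ell-d(p))}.$$

The error is at most $1/n$ once $p$ is $K\log n$ pixels inside a square. The theorem includes $t=\infty$, when the rest of the image may have been fitted with exponentially large coefficients $\alpha_q$. Despite weight sharing, those coefficients do not make the corners respond to the input.

### 3.3 Copying outside the corners

Outside the squares, the network has lost track of at least one coordinate. Define

$$h(p,q)=\min\{d_i(p),\,d_i(q)\ :\ i\in\{1,2\},\ p_i\ne q_i\},\qquad h(p,p)=\infty .$$

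This is the distance to the nearest side that can distinguish $p$ from $q$. The next theorem and its corollary are also proved in Appendix B.

**Theorem 2.** *Let $R\in[0,\infty]$. Suppose $x_{p+a}=x'_{q+a}$ whenever $\|a\|_\infty<R$ and $p+a,q+a\in\Omega$. Then*

$$|f_t(x)_p-f_t(x')_q|\le n^C\Big(e^{-\theta(h(p,q)-\ell)/4}+e^{-\theta(vL-\ell)/4}\,e^{-cR^2/L}\Big).$$

Taking $p=q$ and $R=0$ shows that the network ignores its input everywhere as long as $\ell\le vL-K\log n$. Memorization therefore comes first.

Taking $t=\infty$ and $x'=\hat x$ shows that the converged network copies. A central pixel outputs $x_p$ whenever its patch of radius $K\sqrt{L\log n}$ occurs anywhere in the center of $\hat x$. In the side strips, the same holds for patches moved parallel to the border. The squares are thus the entire memorized region.

**Corollary 1.** *Let $\hat x$ be uniform on $\{\pm1\}^\Omega$. With probability tending to one, for every $L\ge 2\log n$ and every $p$,*

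$$\sup_x|f_\infty(x)_p-\hat x_p|\ \begin{cases}\le1/n&\text{if }d(p)\le vL-K\log n,\\ \ge1&\text{if }d(p)\ge vL+K\log n.\end{cases}$$

*In particular, the depth at which the constant function is learned is $n/(2v)+O(\log n)$.*

### 3.4 Generalization to unseen images

Copying familiar patches could be a mere table lookup. The center in fact learns the identity on independent images, at about the time the squares stop growing (proof in Appendix C).

**Theorem 3.** *Suppose $vL/n$ tends to a limit in $(0,\frac12)$, and let $\hat x,x$ be independent and uniform on $\{\pm1\}^\Omega$. There is a deterministic time $t_*\asymp\chi^{-L/2}/n$ such that, with probability tending to one over $\hat x$,*

$$\mathbb E_x\Big(f_{st_*}(x)_p-(1-e^{-s})\,x_p\Big)^2\le n^{-1/5}$$

*for all $s\in[1,n^{1/8}]$ and all $p$ with $d_1(p),d_2(p)\ge vL+\log^2n$.*

At these times $\ell=vL-O(\log n)$, so Theorem 1 applies to nearly the full corner squares. For $s=\log n$, a single network is the constant function on a positive fraction of the pixels and the identity function on another positive fraction.

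### 3.5 Varying image size, filters and initialization

The critical depth $n/(2v)$ decreases for smaller images and larger filters. Zhang et al. (2020) observed both trends. It also decreases with the weight variance: $v\to r$ as $\chi\to0$, while $v\sim\sqrt{r(r+1)\log(1/\chi)/6}$ as $\chi\to1$. The bias variance must be positive but does not affect $v$.

For $28\times28$ images and $5\times5$ filters, $n/(2v)$ is about $12$ at $\chi=1/6$ and about $18$ at $\chi=1/2$. The receptive field reaches the center after $7$ layers, and Zhang et al. report a switch near $15$. This comparison indicates scale only, since their networks have finite width and a different parameterization.

## 4 Conclusions

For a wide CNN trained on one example, the choice between the constant and the identity is made pixel by pixel. Memorization advances from the corners, logarithmically in training time, and halts at a distance proportional to the depth.

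The results take the width to infinity first and do not address feature learning. Theorem 3 concerns times at which the side strips are not yet fitted. At convergence we prove copying of training patches only, and leave open whether the center still reproduces independent images.

## Appendix A: Kernel details and notation

Write $u=(x,p)$, $u'=(x',q)$ and $u+a=(x,p+a)$. Let $\mathbb E_a$ denote the average over $A$. The standard recursion starts from $\Theta^1=\Sigma^1=\beta+2\chi\,\mathbb E_a\,x_{p+a}x'_{q+a}$ and continues by

$$\begin{aligned}\Sigma^{l+1}(u,u')&=\beta+\chi\,\mathbb E_a\,J^l(u+a,u'+a),\\ \Theta^{l+1}(u,u')&=\Sigma^{l+1}(u,u')+\chi\,\mathbb E_a\big[(1-\varphi_l/\pi)\Theta^l\big](u+a,u'+a).\end{aligned}\tag{2}$$

Terms involving a pixel outside $\Omega$ are zero. With $V=\Sigma^l(u,u)$ and $V'=\Sigma^l(u',u')$, the angle $\varphi_l\in[0,\pi]$ and the kernel $J^l$ are given by

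$$\cos\varphi_l=\frac{\Sigma^l(u,u')}{\sqrt{VV'}},\qquad J^l=\frac{\sqrt{VV'}}\pi\big(\sin\varphi_l+(\pi-\varphi_l)\cos\varphi_l\big).$$

Set $\Theta=\Theta^L$ and choose a feature map with $\Theta(u,u')=\langle\Psi(u),\Psi(u')\rangle$. Put

$$\varepsilon=\chi^{L/2}=e^{-\theta vL/2},\qquad \delta_l(u,u')=V+V'-2\Sigma^l(u,u').$$

**Angles.** By induction, $\beta\le V\le C$ and $|\Theta^l|\le C$, and the kernels $\Sigma^l-\beta$ and $\Theta^l-\Sigma^l$ are positive semidefinite. Thus $\Sigma^l$ has bounded feature vectors with common first coordinate $\sqrt\beta$. Radial projection is bi-Lipschitz on such vectors, so

$$\varphi_l\asymp\sqrt{\delta_l},\qquad\varphi_l\le\pi-c.\tag{3}$$

**Distances.** We have $\delta_{l+1}(u,u')=\chi\,\mathbb E_a\tilde\delta_l(u+a,u'+a)$, where $\tilde\delta_0=2(x_p-x'_q)^2$. For $l\ge1$, the quantity $\tilde\delta_l$ is zero if both pixels are outside $\Omega$, and lies in $[\beta,C]$ if exactly one is. If both are inside, then $\tilde\delta_l=V+V'-2J^l$ and

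$$\big(1-\min\{\varphi_l/\pi,\tfrac12\}\big)\,\delta_l\le\tilde\delta_l\le\delta_l.\tag{4}$$

Indeed, $\delta_l-\tilde\delta_l=\frac2\pi\sqrt{VV'}\int_0^{\varphi_l}s\sin s\,ds$, while $\delta_l\ge2\sqrt{VV'}\int_0^{\varphi_l}\sin s\,ds$.

**The walk.** Let $S_j$ be the random walk from $0$ with uniform steps in $A$. Its two coordinates are independent. By the choice of $\theta$, the four processes $\chi^je^{\pm\theta S^i_j}$ are nonnegative martingales. Hence for any finite stopping time $T$,

$$\mathbb E\big[\chi^T;\ \|S_T\|_\infty\ge h\big]\le4e^{-\theta h}.\tag{5}$$

Given $p,q$, let $\tau$ be the first time that $p+S_j$ or $q+S_j$ leaves $\Omega$. Let $\mathcal E$ be the event that exactly one leaves at that time. If exactly one of $p+a,q+a$ lies in $\Omega$, then $\|a\|_\infty\ge h(p,q)$. So (5) gives $\mathbb E[\chi^\tau;\mathcal E]\le4e^{-\theta h(p,q)}$.

**Initialization noise.** At $t=\infty$, the deviation from (1) is the error in interpolating the initial Gaussian process, which has covariance $\Sigma^L\preceq\Theta$. Its variance is therefore at most the squared distance from $\Psi(x,p)$ to the span of the training features. This is at most $\|\Psi(x,p)-\Psi(\hat x,p)\|^2\le C\varepsilon$ by Lemma 1.

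## Appendix B: Proof of Theorems 1 and 2

**Lemma 1.** *Let $\Delta=\mathbb E(x_{p+S_L}-x'_{q+S_L})^2$. Then*

$$\|\Psi(u)-\Psi(u')\|^2\le C\big(e^{-\theta h(p,q)}+\chi^L\Delta\big)^{1/2}.$$

*Under the hypothesis of Theorem 2, $\chi^L\Delta\le C\big(e^{-\theta h(p,q)}+\chi^Le^{-cR^2/L}\big)$.*

**Lemma 2.** *Let $p\ne q$.*

*(a) If $h(p,q)\le v(l-2)$, then $\varphi_l(u,u')\ge n^{-C}e^{-\theta h(p,q)/2}$ for all $x,x'$.*

*(b) If $x=x'$ is textured and $\log n\le l\le n/v$, then $\varphi_l(u,u')\ge n^{-C}\chi^{l/2}$.*

**Lemma 3.** *For all $\alpha\in\mathbb R^\Omega$ and $p\in\Omega$,*

$$\alpha_p^2\le n^C\,e^{\theta\min\{d(p),\,vL\}/2}\;\alpha^\top G\alpha .$$

*In particular, $\lambda_{\min}(G)\ge n^{-C}\varepsilon$.*

**Lemma 4.** *As $x,x'$ range over all images, $\Theta((x,p),(x',q))$ varies by at most $CL^2\varepsilon$. If $h(p,q)\le vL-g$ with $g\ge0$, it varies by at most $n^CL^2\varepsilon e^{-cg}$.*

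**Proof of Theorem 1.** By (1), Lemma 3 and the inequality $(1-e^{-t\mu})^2/\mu\le\min(t,1/\mu)$,

$$\|\alpha\|_1\le n^C/\varepsilon,\qquad\alpha^\top G\alpha\le n^C\min(t,1/\varepsilon)=n^Ce^{\theta\ell/2}.\tag{6}$$

Let $g=vL-d(p)\ge\ell-d(p)$. Lemma 3 gives $|\alpha_p|\le n^Ce^{-\theta g/4}/\varepsilon$. Every $q\ne p$ has $h(p,q)\le d(p)$. Apply the first bound of Lemma 4 to the term $q=p$ of (1), and the second to all other terms. This yields

$$|f_t(x)_p-f_t(\hat x)_p|\le n^CL^2e^{-cg}.$$

Since $L\le(g+n)/v$, the factor $L^2$ can be absorbed by changing $c$ and $C$.

The training residual $e=\hat x-f_t(\hat x)=e^{-tG}\hat x$ satisfies $e^\top Ge\le n^2/t$. Applying Lemma 3 to it gives $e_p^2\le n^Ce^{\theta d(p)/2}/t\le n^Ce^{-\theta(\ell-d(p))/2}$. ∎

**Proof of Theorem 2.** By Cauchy–Schwarz,

$$|f_t(x)_p-f_t(x')_q|^2\le(\alpha^\top G\alpha)\,\|\Psi(u)-\Psi(u')\|^2.$$

Now apply (6) and Lemma 1. ∎

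**Proof of Corollary 1.** Fix $p\ne q$. At least $\log^2n$ offsets satisfy $\|a\|_\infty\le\log n$ and $q+a\in\Omega$. If one of them has $p+a\notin\Omega$, it distinguishes $p$ from $q$. Otherwise the products $\hat x_{p+a}\hat x_{q+a}$ are independent signs, because the pairs $\{p+a,q+a\}$ form a forest. So $\hat x$ is textured with probability at least $1-n^42^{-\log^2n}$, and Theorem 1 gives the first bound.

With probability tending to one, no row or column of $\hat x$ has a constant run of length $10\log n$. Suppose $d_i(p)\ge vL+K\log n$. Changing coordinate $i$ by at most $10\log n$, we find $q$ with $\hat x_q=-\hat x_p$ and $h(p,q)\ge vL+(K-10)\log n$. Let $x$ be the translate $x_{p+a}=\hat x_{q+a}$. For large $K$, Theorem 2 with $R=\infty$ shows that $f_\infty(x)_p$ is within $1/n$ of $f_\infty(\hat x)_q=-\hat x_p$. ∎

**Proof of Lemma 1.** Put $\omega^2=e^{-\theta h(p,q)}+\chi^L\Delta$. Unrolling the distance recursion with the upper bound in (4) gives, for $0\le j<L$,

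$$\chi^j\,\mathbb E\big[\delta_{L-j}(u+S_j,u'+S_j);\ \tau>j\big]\le C\,\mathbb E[\chi^\tau;\mathcal E]+2\chi^L\Delta\le C\omega^2 .$$

Let $D_l$ be the squared feature distance of $\Theta^l$. By (2), $D_{l+1}=\delta_{l+1}+\chi\mathbb E_a\tilde D_l$. Here $\tilde D_l\le D_l+C\varphi_l$ if both shifted pixels are inside, $\tilde D_l\le C$ if exactly one is, and $\tilde D_l=0$ otherwise. Using (3), the boundedness of $\delta_l$ and Jensen's inequality,

$$D_L\le C\sum_{j<L}\chi^j\,\mathbb E\big[\sqrt{\delta_{L-j}};\ \tau>j\big]+C\omega^2\le C\omega\sum_{j\ge0}\chi^{j/2}.$$

Under the hypothesis of Theorem 2, $x_{p+a}\ne x'_{q+a}$ forces $\|a\|_\infty\ge h(p,q)$ or $\|a\|_\infty\ge R$. Bound the first case by (5) and the second by Hoeffding's inequality. ∎

**Proof of Lemma 2.** By (3) and (4), $\tilde\delta_l\ge(1-C/n)\min(\delta_l,n^{-2})$ when both pixels are inside. When exactly one is inside, $\tilde\delta_l\ge n^{-2}$. Unrolling the recursion for $\min(\delta_l,n^{-2})$ over $m\le\min(l-1,Cn)$ steps therefore loses only a constant factor:

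$$\delta_l(u,u')\ge c\,n^{-2}\,\mathbb E[\chi^\tau;\ \mathcal E,\ \tau\le m].\tag{7}$$

If $l\le Cn$, unrolling all the way to the input also gives

$$\delta_l(u,u')\ge c\,\chi^l\,\mathbb E\big[\min\{n^{-2},(x_{p+S_l}-x'_{q+S_l})^2\};\ \tau\ge l\big].\tag{8}$$

We need one fact about each coordinate of the walk. For $m\le Cn$,

$$\mathbb P\big(S^i_m=0,\ \ q_i+S^i_j\in[1,n]\text{ for all }j\le m\big)\ge n^{-C}.\tag{9}$$

By reflection assume $q_i\le(n+1)/2$, and take $m\ge1$. The walk is closed with probability at least $c/\sqrt m$. Every closed path has a cyclic shift that stays nonnegative, so it is closed and nonnegative with probability at least $cm^{-3/2}$. It exceeds $n/3$ with probability at most $me^{-cn}$. This proves (9).

(a) By symmetry assume $h=h(p,q)=p_1<q_1$. Tilt each step $a$ of $S^1$ by the weight $\chi e^{-\theta a}$. If $M$ is the moment generating function of a step, the tilted drift is $-(\log M)'(\theta)$. Strict convexity gives $(\log M)'(\theta)>\log M(\theta)/\theta=v$. Hence, with positive tilted probability, $S^1_j\le-vj$ for all $j$.

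Let $T-1$ be the first time that $S^1\le r-h$. Let $\mathcal F$ be the event that $S^1_j\le-vj$ for all $j<T$ and $S^1_T=-h$. Its tilted probability is at least $c$, so $\mathbb E[\chi^T;\mathcal F]\ge ce^{-\theta h}$. On $\mathcal F$ we have $T\le m:=\lfloor h/v\rfloor+1\le l-1$. Moreover, $q_1+S^1_j$ stays in $[1,n]$ up to time $T$, while $p_1+S^1_T=0$.

Independently, by (9), $q_2+S^2_j$ stays in $[1,n]$ for $m$ steps with probability at least $n^{-C}$. When both events occur, $\mathcal E$ holds and $\tau\le T$. Now apply (7) and (3).

(b) Let $a$ be the offset supplied by texture. Take a closed path of length $l-\|a\|_\infty$ as in (9), followed by $\|a\|_\infty\le\log n$ prescribed steps from $q$ to $q+a$. This shows that, with probability at least $n^{-C}$, the path $q+S_j$ stays in $\Omega$ and $S_l=a$. On this event, either $\tau\ge l$, or $\mathcal E$ holds with $\tau\le l-1$. One of (7) and (8) therefore gives $\delta_l\ge n^{-C}\chi^l$. ∎

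**Proof of Lemma 3.** The argument is a pixelwise form of the separation bounds for distance matrices (Ball, 1992). Let $\varphi_{pq}$ be the angles between training pixels at layer $L-1$. For all $q\ne p$,

$$\varphi_{pq}\ge\gamma_p:=n^{-C}e^{-\theta\min\{d(p),\,vL\}/2}.$$

This follows from Lemma 2(a) if $d(p)\le v(L-3)$. Otherwise the standing assumptions force $\hat x$ to be textured and $L\le n/v$, so Lemma 2(b) applies.

Let $\rho_{pq}=\cos\varphi_{pq}$. By (3), $|\rho_{pq}|\le e^{-c\gamma_p^2}$ for $q\ne p$. Keep the term $a=0$ in (2), and use $\Theta^{L-1}-\beta\succeq0$ and the Schur product theorem. With functions applied entrywise, this gives

$$G\succeq c\Big(\frac12+\frac{\arcsin\rho}{\pi}\Big)=c\sum_{k\ge0}c_k\,\rho^{\circ k}.$$

Here all $c_k\ge0$, and $c_k\asymp k^{-3/2}$ for odd $k$.

Fix $p$, and let $H$ be the part of this series with $k\ge n^2/\gamma_p^2$. Then $0\preceq H\preceq CG$, $H_{pp}\ge c\gamma_p/n$, and $|H_{pq}|\le e^{-cn^2}H_{pp}$ for $q\neq p$. By Cauchy–Schwarz,

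$$|\alpha_p|-e^{-cn^2}\|\alpha\|_1\le\frac{|(H\alpha)_p|}{H_{pp}}\le C\Big(\frac{n\,\alpha^\top G\alpha}{\gamma_p}\Big)^{1/2}.$$

Since $\gamma_p\ge e^{-Cn}$, summing over $p$ gives $\|\alpha\|_1\le e^{Cn}(\alpha^\top G\alpha)^{1/2}$. Substituting this back proves the lemma. ∎

**Proof of Lemma 4.** Fix the positions and change the images. The variances obey a linear recursion, so at layer $l$ they change by at most $2\chi^l$.

The derivative of $J^l$ in the covariance is $1-\varphi_l/\pi\in[0,1]$. Its derivative in $V$ is $\sqrt{V'/V}\sin\varphi_l/(2\pi)$, which is bounded, and likewise for $V'$. By induction, $\Sigma^l$ and $\cos\varphi_l$ change by at most $Cl\chi^l$.

On $[0,\pi-c]$ we have $|\cos\varphi-\cos\varphi'|\ge c(\varphi+\varphi')|\varphi-\varphi'|$. The old and new angles thus satisfy

$$|\varphi_l-\varphi_l'|\le Cl\min\{\chi^{l/2},\ \chi^l/\varphi_l\}.\tag{10}$$

By (2), the change in $\Theta$ is at most

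$$CL^2\chi^L+C\sum_{j=1}^{L-1}\chi^j\max|\varphi_{L-j}-\varphi'_{L-j}|,$$

where the maximum is over pairs $(p+a,q+a)\in\Omega^2$ with $\|a\|_\infty\le rj$. By (10), the $j$-th term is at most $CL\varepsilon\chi^{j/2}$. This proves the first claim.

For the second claim we may assume $g\ge4r$. The terms with $j>g/(4r)$ sum to at most $CL\varepsilon e^{-cg}$. Also $\chi^L\le\varepsilon e^{-\theta g/2}$, because $g\le vL$. For $j\le g/(4r)$,

$$h(p+a,q+a)\le vL-\tfrac34g\le v(L-j-2).$$

Lemma 2(a) then gives $\varphi_{L-j}\ge n^{-C}\varepsilon e^{3\theta g/8}$. By (10), each remaining term is at most $n^CL\varepsilon e^{-3\theta g/8}$. ∎

## Appendix C: Proof of Theorem 3

In this appendix all images take values $\pm1$ on $\Omega$, and constants may depend on the limit of $vL/n$. Put $b=\log^2n$. We write $\nu$ for any quantity of the form $n^Ce^{-cb}$, which is smaller than every negative power of $n$.

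We use Fourier analysis on the Boolean cube, as Yang & Salman (2019) do for fully connected kernels. For finite $U\subset\mathbb Z^2$, let

$$x_{p+U}=\prod_{a\in U}x_{p+a},\qquad\psi_U(p)=\mathbb E_x\big[x_{p+U}\Psi(x,p)\big],\qquad\psi_0=\psi_{\{0\}}.$$

Then $\Psi(x,p)=\sum_Ux_{p+U}\psi_U(p)$. For sign images, the variances in (2) depend only on position. So $\Theta((x,p),(x',q))$ depends on the images only through the products $x_{p+a}x'_{q+a}$. Flipping both factors at some $a\in U\triangle U'$ shows that $\psi_U(p)\perp\psi_{U'}(q)$ whenever $U\ne U'$.

**Lemma 5.**

*(a) For all $p$, $\sum_{U\ne\emptyset}\|\psi_U(p)\|^2\le C\varepsilon$, and each term is at most $C\varepsilon/\sqrt n$.*

*(b) If $h(p,q)\ge vL+b$, then $\sum_U\|\psi_U(p)-\psi_U(q)\|^2\le\nu\varepsilon$. If $h(p,q)\le vL-b$, then $|\langle\psi_0(p),\psi_0(q)\rangle|\le\nu\varepsilon$.*

*(c) If $d_1(p),d_2(p)\ge vL-b$, then $\|\psi_U(p)\|^2\le C\varepsilon/n$ for all $U\ne\emptyset$, and $\|\psi_0(p)\|^2\ge c\varepsilon/n$.*

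**Proof of Theorem 3.** Partition $\Omega$ into the following sets:

- the corners $Q=\{d\le vL-b\}$;
- the center $Z=\{d_1,d_2\ge vL+b\}$, of size $N\asymp n^2$;
- the $O(nb)$ transition pixels, which have $|d_i-vL|<b$ for some $i$;
- $O(n)$ segments, each with one coordinate fixed at distance $d_i\le vL-b$ and the other ranging over $d_j\ge vL+b$.

Call $Z$ and the segments *blocks*. Pixels in the same block have $h\ge vL+b$, and pixels in different blocks have $h\le vL-b$. Fix $o\in Z$ and set

$$\xi=\psi_0(o),\qquad\lambda=\|\xi\|^2\asymp\varepsilon/n,\qquad t_*=1/(N\lambda).$$

Define $(\Phi w)_q=\langle w,\Psi(\hat x,q)\rangle$. Then $f_t(x)_p=\langle w_t,\Psi(x,p)\rangle$, where $\dot w=\Phi^*(\hat x-\Phi w)$ and $w_0=0$.

*Step 1: decomposing the target.* For a block $B$, let $m_B$ be the mean of $\hat x$ on $B$, and let $y_B=(\hat x-m_B)\mathbf 1_B$. Let $y'$ be the sum of $y_B$ over the segments. Define $e_1,e_2,\eta_1,\eta_2$ by

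$$\hat x=y_Z+y'+\hat x\mathbf 1_Q+e_1,\qquad\Phi\xi/\lambda=y_Z+e_2,$$

$$\Phi^*y'=\eta_1,\qquad\Phi^*y_Z=N\xi+\eta_2.$$

Since $\mathbb E\,m_B^2=1/|B|$, we have $\mathbb E\|e_1\|^2\le Cnb$. Next, $(\Phi\xi)_q=\hat x_q\langle\xi,\psi_0(q)\rangle$. By Lemma 5, the ratio $\langle\xi,\psi_0(q)\rangle/\lambda$ is within $\nu$ of $1$ on $Z$, bounded on transition pixels, and within $\nu$ of $0$ elsewhere. Hence $\mathbb E\|e_2\|^2\le Cnb$.

For the $\eta_i$, let $X_B=\sum_{q\in B}(\Psi(\hat x,q)-\psi_\emptyset(q))$. Distinct translates of a nonempty finite set give orthogonal characters, so $\mathbb E\|X_B\|^2\le C|B|\varepsilon$. Expand

$$\Phi^*y_B=\sum_{q\in B}(\hat x_q-m_B)\psi_\emptyset(q)-m_BX_B+\sum_{q\in B}\sum_{U\ne\emptyset,\{0\}}\hat x_{q+(U\triangle\{0\})}\psi_U(q)+\sum_{q\in B}\psi_0(q).$$

Either take $B=Z$ or sum over all segments. The four terms are then bounded as follows.

1. The first has norm at most $\sqrt{\nu\varepsilon}$ by Lemma 5(b), because its coefficients sum to zero on each block.
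2. The second has expected norm at most $Cn\sqrt\varepsilon$, by Cauchy–Schwarz on each block.
3. The third has expected squared norm at most $Cn^2\varepsilon$, by orthogonality.
4. For $Z$, the fourth is within $\sqrt{\nu\varepsilon}$ of $N\xi$. For the segments, its squared norm is at most $Cn^3\cdot\varepsilon/\sqrt n+\nu\varepsilon$, by Lemma 5(a,b).

By Markov's inequality, with probability tending to one, $\hat x$ is textured and

$$\|e_i\|^2\le nb^2,\qquad\|\eta_i\|^2\le n^{5/2}\varepsilon b,\qquad\|X_Z/N\|^2\le\varepsilon b/n^2.$$

We work on this event. Lemma 3 gives $(\alpha^\top\hat x\mathbf 1_Q)^2\le(\nu/\varepsilon)\,\alpha^\top G\alpha$ for all $\alpha$. By duality there is $w_Q$ with $\Phi w_Q=\hat x\mathbf 1_Q$ and $\|w_Q\|^2\le\nu/\varepsilon$.

*Step 2: the flow.* Let $\kappa=1-e^{-t/t_*}$ and $\zeta=w-\kappa\xi/\lambda-w_Q$. Then $\zeta_0=-w_Q$ and

$$\dot\zeta=-\Phi^*\Phi\,\zeta+\eta_1+(1-\kappa)\eta_2+\Phi^*(e_1-\kappa e_2).$$

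Solve this equation on each eigenspace of $\Phi^*\Phi$. For an eigenvalue $\mu$, use $0\le\kappa\le1$ together with

$$\int_0^te^{-t'\mu}dt'\le\frac2{1/t+\mu},\qquad(1/t+\mu)e^{-2t\mu}\le1/t.$$

At $t=st_*\asymp s/(n\varepsilon)$ we obtain

$$\frac{\|\zeta_t\|^2}t+\|\Phi\zeta_t\|^2\le C\Big(\frac{\|w_Q\|^2}t+t\sum_i\|\eta_i\|^2+\sum_i\|e_i\|^2\Big)\le Csn^{3/2}b.$$

So $\bar\zeta=w_t-\kappa\xi/\lambda$ satisfies $\|\bar\zeta\|^2\le Cs^2n^{1/2}b/\varepsilon$. Also $\Phi\bar\zeta=\Phi\zeta_t$ on $Z$.

*Step 3: the test image.* For $p\in Z$, Lemma 5(b) gives

$$f_t(x)_p=\kappa x_p+O(\nu)+\langle\bar\zeta,\Psi(x,p)\rangle.$$

By orthogonality and Lemma 5(c), the last term has variance over $x$ at most $(C\varepsilon/n)\|\bar\zeta\|^2\le Cs^2n^{-1/2}b$. Its mean is

$$\langle\bar\zeta,\psi_\emptyset(p)\rangle=\frac1N\sum_{q\in Z}(\Phi\zeta_t)_q-\langle\bar\zeta,X_Z/N\rangle+O(\nu),$$

whose square is also at most $Cs^2n^{-1/2}b$. For $s\le n^{1/8}$, the total is at most $Cn^{-1/4}b\le n^{-1/5}$. ∎

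**Proof of Lemma 5.** (a) The sum equals $\frac12\mathbb E\|\Psi(x,p)-\Psi(x',p)\|^2$ for independent $x,x'$. This is at most $C\varepsilon$ by Lemma 1. If instead $x'$ is $x$ with pixel $p+a$ flipped, then $\mathbb E\|\Psi(x,p)-\Psi(x',p)\|^2=4\sum_{U\ni a}\|\psi_U(p)\|^2$. In that case Lemma 1 applies with $\Delta=4\mathbb P(S_L=a)\le C/n$.

(b) Couple uniform images so that $x_{p+a}=x'_{q+a}$ whenever both pixels are inside. Then

$$\mathbb E\|\Psi(x,p)-\Psi(x',q)\|^2=\sum_U\|\psi_U(p)-\psi_U(q)\|^2,$$

and Lemma 1 with $R=\infty$ gives the first claim. For independent images, $\langle\psi_0(p),\psi_0(q)\rangle=\mathbb E[x_px'_q\Theta]$, so Lemma 4 gives the second.

(c) Evaluate all kernels at pairs $((x,q),(x',q))$ with $x,x'$ independent. They are functions of the uniform sign image $z=xx'$. For such pairs $\delta_l\le8\chi^l$, so $\varphi_l\le\min(\pi-c,C\chi^{l/2})$.

Let $P_l(q,q')$ be the probability that the walk from $q$ stays in $\Omega$ for $l$ steps and ends at $q'$. Use superscripts $\pm$ for the result of setting $z_{q'}=\pm1$, and put $\Gamma_l=\Sigma^{l,+}-\Sigma^{l,-}$. Then $\Gamma_1=4\chi P_1(q,q')$.

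Each later layer averages $\Gamma_l$ after multiplying it by $\chi$ and by a value of $1-\varphi/\pi$, with $\varphi$ between $\varphi_l^+$ and $\varphi_l^-$. By the bound on the angles, any product of the latter factors over the layers lies in $[c,1]$. Therefore

$$\Gamma_l\asymp\chi^lP_l(q,q'),\qquad\delta_l\asymp\chi^l\sum_{q''}P_l(q,q'')\,\mathbf 1\{z_{q''}=-1\}.$$

The second relation follows from the first by switching the negative signs one at a time.

For $L-b\le l\le L$ and $\|q-p\|_\infty\le rb$, the measure $P_l(q,\cdot)$ has mass at least $1/2$ and atoms at most $C/n$. By Hoeffding's inequality, outside an event of probability $e^{-cn}$, all these pairs satisfy

$$\varphi_l^\pm\asymp\chi^{l/2},\qquad\text{and hence}\qquad\varphi_l^--\varphi_l^+\asymp\chi^{l/2}P_l(q,q').$$

Now unroll the identity

$$\Theta^{l+1,+}-\Theta^{l+1,-}=\Gamma_{l+1}+\chi\,\mathbb E_a\Big[\Big(1-\frac{\varphi_l^+}\pi\Big)(\Theta^{l,+}-\Theta^{l,-})+\frac{\varphi_l^--\varphi_l^+}\pi\,\Theta^{l,-}\Big].$$

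The $\Gamma$ terms contribute at most $CL\chi^L$. The angle term at layer $L-j$ contributes at most $C\varepsilon\chi^{j/2}/n$ in absolute value for $j\le b$, and at most $C\varepsilon\chi^{j/2}$ otherwise. So $|\Theta^+-\Theta^-|\le C\varepsilon/n$.

For the lower bound take $q'=p$. Since $J^l\ge0$, induction gives $\Theta^l\ge\beta-2\chi^l$. As $\Gamma_l\ge0$ and $\varphi_l^-\ge\varphi_l^+$, the negative contributions total at most $CL\chi^L$. The angle term with $l=L-1$ and $a=0$ is at least $c\varepsilon/n$, because $P_{L-1}(p,p)\ge c/n$ by the local central limit theorem. So $\Theta^+-\Theta^-\ge c\varepsilon/n$.

On the exceptional event, $|\Theta^+-\Theta^-|\le CL^2\varepsilon$ by Lemma 4, which contributes negligibly to expectations. Both claims now follow from

$$\|\psi_U(p)\|^2=\mathbb E[z_{p+U}\,\Theta]=\tfrac12\,\mathbb E\big[z_{p+(U\setminus\{a\})}\,(\Theta^+-\Theta^-)\big],$$

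where $a\in U$ and $q'=p+a$. ∎
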